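\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\eqdef}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\law}{law}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Coordination in Continuous-Time Gaussian Networks with Independent Forecasts: Linear Signaling Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study agents that steer a linear plant in continuous time, share a quadratic cost, and can communicate only through their actions. Each informed agent knows a private Gaussian state causally, with some lookahead, or non-causally. The private states are mutually independent and unaffected by the actions. Each informed agent acts through its own white Gaussian channel, whose output all agents observe. For any number of agents and in any dimension, we determine the optimal finite-horizon cost and prove that linear strategies approach it. For Gauss--Markov states known causally, the optimal average cost is given by one semidefinite program per agent. The strategies modulate estimation errors onto fast carriers, and time-invariant linear strategies can be strictly worse.

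The information constraint behind these results also solves a continuous-time problem of Witsenhausen's type. A scalar plant is measured in white noise by one agent, while the other sees both the plant state and this measurement. Time-invariant linear strategies minimize the average cost, however unstable the plant is.
\end{abstract}

\section{Introduction}

An agent that knows more than its partners has two uses for its action: lowering the present cost and informing the others. Optimal performance is known for few systems in which these uses compete. Larrousse, Lasaulce, and Wigger \cite{LLW} found it for two agents, an i.i.d.\ state known to one of them, and a memoryless state-dependent channel. They presented this as a step toward general networks, a problem shared with control theory. There one also has to handle a plant with memory, states with memory, and several agents that each have something to tell. This paper solves a linear-quadratic-Gaussian class with all three features.

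The setup is the following. There are $K$ informed agents and one uninformed Agent~$K+1$, who may be absent. Agent~$k$ chooses a vector action $u_{k,t}$ at each time $t\geq0$. The channel outputs and the plant state start at zero and obey
\begin{align}
\dd y_{k,t}&=(d_{k,t}+D_ku_{k,t})\,\dd t+\dd z_{k,t},\qquad k=1,\dots,K,\label{eq:channel}\\
\dd x_t&=(Ax_t+B_{K+1}u_{K+1,t})\,\dd t+\sum_{k=1}^KN_k\,\dd y_{k,t},\label{eq:plant}
\end{align}
where the $z_k$ are independent standard vector Brownian motions. All agents observe the past of $y=(y_1,\dots,y_K)$. When $[N_1,\dots,N_K]$ has full column rank, this is the same as observing the plant. The agents minimize
\begin{equation}\label{eq:cost}
J_T=\E\int_0^T\Big(\Big\|x_t-\sum_{k=1}^Kr_{k,t}\Big\|_Q^2+\|u_t\|_R^2\Big)\dd t ,
\end{equation}
where $u_t$ stacks all actions and $\|v\|_R^2\eqdef v'Rv$. The disturbance $d_k$ and the target $r_k$ form the private state of Agent~$k$. This is a Gaussian process chosen by nature, independently for different $k$. Agent~$k$ knows its present value and may have any Gaussian forecast of its future. For $K=1$, the model includes every linear plant with nondegenerate noise that is observed and controlled by two agents, one of whom previews a disturbance.

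Coordination through actions was introduced by Gossner, Hern\'andez, and Neyman \cite{GHN} and developed in \cite{CuffZhao,LLB,LLW,LLW2}, always for i.i.d.\ states. Channels with memory are treated in \cite{ZLO}, and finite lookahead in real-time coding in \cite{AW}. In control, linear strategies are optimal when the information is partially nested \cite{HoChu}. That condition fails here, because each informed agent influences observers who do not share its information. Witsenhausen \cite{Wit} showed that nonlinear strategies can then be better. For a scalar plant in discrete time, Park and Sahai \cite{ParkSahai} showed that they can be better by an unbounded factor, and approximated the optimal cost within a constant factor. Closest to our model is the work of Chen and G\"und\"uz \cite{ChenGunduz}, who construct a discrete-time scheme by which a leader signals a target through the plant.

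Linear strategies are known to be optimal for scalar states sent over a \emph{dedicated} Gaussian channel with feedback; see \cite[Ch.~16]{LS} and \cite{BasarBansal}. For vector states, Tanaka et al.\ \cite{TKPM,TSU} expressed the trade-off between information and estimation error by semidefinite programs. In our problem the channel input is itself a control, and the state enters the channel whether or not the agent wants it to.

We show that two constraints describe what an agent can signal. One is an information constraint, which plays the role of the one in \cite{LLW}. The other is a matrix inequality that accounts for what the state and the action reveal in any case. Both hold for all strategies, and linear strategies meet them in the limit (Theorems~\ref{thm:general} and~\ref{thm:markov}). We evaluate the result for a tracking problem, under causal and under non-causal knowledge.

Finally, the information constraint remains valid when the agent can move the hidden state, which is the situation in Witsenhausen's example. For scalar plants it is again tight (Theorem~\ref{thm:wit}).

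\section{Problem Formulation and Main Results}\label{sec:main}

All matrices in \eqref{eq:channel}--\eqref{eq:cost} are constant, with $Q\succ0$, $R\succ0$, and $D_k\neq0$. The matrix $R$ need not be block diagonal. Let $B\eqdef[N_1D_1,\dots,N_KD_K,B_{K+1}]$, and let $S_k$ be the matrix that inserts $u_k$ into the stacked vector $u$.

The private variables of Agent~$k$ form a separable Hilbert space $\cH_k$ of centered jointly Gaussian random variables, with $\langle g,h\rangle=\E[gh]$. The spaces $\cH_1,\dots,\cH_K$ are independent. At time $t$ the agent knows a closed subspace $\cH_{k,t}$, which increases with $t$ and contains the entries of $d_{k,t}$ and $r_{k,t}$. These two processes are square integrable on bounded intervals. For instance, $\cH_{k,t}$ may be spanned by the private state up to time $t+\ell$. Then $\ell=0$ is causal knowledge and $\ell=\infty$ is non-causal knowledge. Let $\cF_t\eqdef\sigma(y_\tau,\tau\leq t)$.

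\begin{definition}[Strategies]
A strategy profile gives $u_{k,t}$, $k\leq K$, as a measurable function of $t$, of $\cH_{k,t}$, and of the past of $y$. It gives $u_{K+1,t}$ as a measurable function of $t$ and of the past of $y$. We require that \eqref{eq:channel}--\eqref{eq:plant} have a weak solution with $\E\int_0^T|u_t|^2\dd t<\infty$ on every finite horizon considered. Here $z$ must be a Brownian motion for a filtration that contains all $\cH_k$ at time $0$. The profile is \emph{linear} if each action is a linear function of the available observations.
\end{definition}

Randomization cannot lower a common cost, since the random seeds can be fixed. Define
\begin{equation}\label{eq:price}
\lambda_k\eqdef\min\{\|S_k\eta\|_R^2:\ |D_k\eta|=1\},
\end{equation}
and let $\eta_k$ attain the minimum. This is the cheapest direction in which Agent~$k$ can be heard. For a vector $h=(h^i)$ with entries in $\cH_k$ and an operator $\Sigma$ on $\cH_k$, write
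\[
h\otimes h\eqdef\sum_i\langle h^i,\cdot\rangle h^i,\qquad
\|h\|_{R,\Sigma}^2\eqdef\sum_{i,j}R_{ij}\langle h^i,\Sigma h^j\rangle .
\]
Let $P_t$ and $\xi_{k,t}$ vanish at $t=T$ and solve
\begin{align}
-\dot P&=A'P+PA-PBR^{-1}B'P+Q,\label{eq:riccati}\\
-\dot\xi_k&=(A-BR^{-1}B'P)'\xi_k+PN_kd_k-Qr_k.\label{eq:xi}
\end{align}
Set $\Phi_{k,t}\eqdef R^{-1}B'\,\E[\xi_{k,t}\mid\cH_{k,t}]$. If the agents pooled their knowledge at all times, the optimal action would be
\begin{equation}\label{eq:ustar}
u_t^\star=-R^{-1}B'P_tx_t-\sum_{k=1}^K\Phi_{k,t}.
\end{equation}
We denote its cost by $J_T^{\mathrm c}$.

\begin{definition}[Plans]
A plan for Agent~$k$ is a pair of measurable functions $(U_t,Z_t)_{t\leq T}$. The vector $U_t$ has the dimension of $u_k$, has entries in $\cH_{k,t}$, and is square integrable in $t$. The operator $Z_t\succeq0$ vanishes on the orthogonal complement of $\cH_{k,t}$ and satisfies $\int_0^T\tr Z_t\,\dd t<\infty$. The plan determines
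\begin{equation}\label{eq:plan}
H_t\eqdef d_{k,t}+D_kU_t,\qquad
\Sigma_t\eqdef\Big(I+\int_0^t(H_\tau\otimes H_\tau+Z_\tau)\,\dd\tau\Big)^{-1}.
\end{equation}
\end{definition}

\begin{theorem}[Arbitrary lookahead]\label{thm:general}
In the above model, the infimum of $J_T$ over all strategy profiles equals its infimum over linear profiles. Both equal $J_T^{\mathrm c}+\sum_{k=1}^KV_k$, where
\begin{equation}\label{eq:Vk}
V_k\eqdef\inf_{(U,Z)}\int_0^T\Big(\|S_kU_t+\Phi_{k,t}\|_{R,\Sigma_t}^2+\lambda_k\tr(\Sigma_tZ_t)\Big)\dd t
\end{equation}
and the infimum is over the plans of Agent~$k$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof1}.
\end{proof}

In \eqref{eq:Vk}, $\Sigma_t$ is the error covariance of the public estimate of Agent~$k$'s variables. The vector $U_t$ describes its ordinary linear control. The operator $Z_t$ describes an additional public measurement, which conveys $\frac12\tr(\Sigma_tZ_t)$ nats per unit of time. Thus the agents do exactly as well as if they were restricted to linear control and could buy public measurements of any rank at the price of $2\lambda_k$ per nat.

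We next turn to the average cost $\bar J\eqdef\limsup_{T\to\infty}J_T/T$. Assume that $(A,B)$ is stabilizable and that Agent~$k$ causally observes a stationary Gauss--Markov process
\begin{equation}\label{eq:markov}
\dd\theta_{k,t}=F_k\theta_{k,t}\,\dd t+G_k\,\dd w_{k,t}.
\end{equation}
Here $w_k$ is a standard Brownian motion, $F_k$ is Hurwitz, $G_k$ has full column rank, and $(F_k,G_k)$ is controllable. Let $d_{k,t}=C_k\theta_{k,t}$, and let $r_{k,t}$ also be a fixed linear function of $\theta_{k,t}$. With pooled knowledge, the system with state $(x,\theta_1,\dots,\theta_K)$ is stabilizable and detectable. Its algebraic Riccati equation gives an optimal average cost $\bar J^{\mathrm c}$ and a stabilizing optimal action $u^\star=-\bar\Phi_0x-\sum_k\bar\Phi_k\theta_k$.

\begin{theorem}[Causal Gauss--Markov states]\label{thm:markov}
Under these assumptions, the infimum of $\bar J$ over all strategy profiles equals its infimum over linear profiles. Both equal $\bar J^{\mathrm c}+\sum_{k=1}^K\bar V_k$. With the index $k$ dropped, $\bar V_k$ is the infimum of
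\begin{equation}\label{eq:f}
f(\Sigma,M)\eqdef\tr\big(R(SM+\bar\Phi\Sigma)\Sigma^{-1}(SM+\bar\Phi\Sigma)'\big)+\lambda\tr\big(\Sigma^{-1}\Delta(\Sigma,M)\big)
\end{equation}
over the matrices $\Sigma\succ0$ and $M$ that satisfy
\begin{equation}\label{eq:Delta}
\Delta(\Sigma,M)\eqdef F\Sigma+\Sigma F'+GG'-(C\Sigma+DM)'(C\Sigma+DM)\succeq0 .
\end{equation}
This minimization can be written as a semidefinite program.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof2}.
\end{proof}

\begin{remark}
The infima are approached as carrier frequencies grow, and we do not claim that they are attained. The proofs use continuous time, the independence of the private states, and the separate channels in \eqref{eq:channel}. They also use that the informed agents see the channel outputs, which is not assumed in \cite{LLW}.
\end{remark}

\section{Application: Tracking a Target Known to Another Agent}

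Agent~1 steers a scalar integrator, and the uninformed Agent~2 steers an $m$-dimensional one:
\[
\dd x^{(1)}=u_1\,\dd t+\dd z^{(1)},\qquad \dd x^{(2)}=u_2\,\dd t+\dd z^{(2)} .
\]
The running cost is $|x^{(1)}|^2+|x^{(2)}-\theta|^2+\lambda u_1^2+|u_2|^2$. Only Agent~1 knows the stationary target, which obeys $\dd\theta=-\alpha\theta\,\dd t+\sqrt{2\alpha}\,\dd w$ with $\alpha>0$. This is the case $K=1$, $y=(x^{(1)},z^{(2)})$, $d_1=0$, and $\lambda_1=\lambda$.

\textit{Causal knowledge.} With pooled knowledge, Agent~2 would play $-x^{(2)}+\phi\theta$, where $\phi=1/(1+\alpha)$. The objective \eqref{eq:f} becomes $\phi^2\tr\Sigma+2\alpha\lambda(\tr\Sigma^{-1}-m)$. The constraint is weakest for $M=0$, where it reads $\Sigma\preceq I$. Hence
\begin{equation}\label{eq:example}
\bar V_1=\begin{cases}
m\phi^2,&2\alpha\lambda\geq\phi^2,\\
m\big(2\phi\sqrt{2\alpha\lambda}-2\alpha\lambda\big),&2\alpha\lambda<\phi^2.
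\end{cases}
\end{equation}
In the first regime, no form of signaling is worth its cost.

For $m\geq2$, time variation is essential. In the steady state of a stable time-invariant linear profile, $\theta$ and the increments of $y$ are jointly stationary and Gaussian. Their cross-spectrum has rank at most one, because $z^{(2)}$ is independent of $\theta$. The spectrum of $\theta$ is a multiple of the identity, so every estimate of $\theta_t$ from $y$ has mean squared error at least $m-1$. The loss with respect to $\bar J^{\mathrm c}$ is therefore at least $(m-1)\phi^2$, whereas \eqref{eq:example} tends to zero with $\lambda$.

\textit{Non-causal knowledge.} Let $\mu_1,\mu_2,\dots$ be the eigenvalues of $\Omega\eqdef\int_0^T\Phi_{1,t}\otimes\Phi_{1,t}\,\dd t$. Since $\Sigma_t\succeq\Sigma_T$, the integral in \eqref{eq:Vk} is at least $\tr(\Omega\Sigma_T)-\lambda\log\det\Sigma_T$. Plans with $U=0$ and $Z$ concentrated near $t=0$ approach this bound. Hadamard's inequality in the eigenbasis of $\Omega$ then gives the reverse water-filling formula
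\[
V_1=\sum_{i:\,\mu_i\leq\lambda}\mu_i+\sum_{i:\,\mu_i>\lambda}\lambda\Big(1+\log\frac{\mu_i}{\lambda}\Big).
\]

\section{A Related Result on Witsenhausen's Problem}

So far the hidden variables were chosen by nature. In \cite{Wit}, the informed agent gains by quantizing a hidden state that it controls. Consider the continuous-time scalar system
\begin{equation}\label{eq:wit}
\dd x_t=(ax_t+u_{1,t}+u_{2,t})\,\dd t+\sigma\,\dd w_t,\qquad \dd y_t=cx_t\,\dd t+\dd z_t .
\end{equation}
The standard Brownian motions $w,z$ and the nondegenerate centered Gaussian $x_0$ are independent. Agent~2 causally observes $y$. Agent~1 causally observes both $x$ and $y$. The running cost is $qx^2+\rho_1u_1^2+\rho_2u_2^2$. We allow all strategies for which \eqref{eq:wit} has a weak solution with actions that are square integrable on bounded intervals.

\begin{theorem}[Controlled scalar state]\label{thm:wit}
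Let $a\in\mathbb R$ and $\sigma,c,q,\rho_1,\rho_2>0$. Let $P>0$ solve $2aP-P^2(1/\rho_1+1/\rho_2)+q=0$, and put $\kappa(\Sigma)\eqdef a+\sigma^2/(2\Sigma)-c^2\Sigma/2$. The minimal average cost is
\begin{equation}\label{eq:witvalue}
\sigma^2P+\min_{\Sigma>0}\ \Sigma\Big[\frac{P^2}{\rho_2}+\rho_1\Big(\kappa(\Sigma)-\frac{P}{\rho_1}\Big)^2\Big].
\end{equation}
For a minimizing $\Sigma$, it is attained by the time-invariant linear strategies
\begin{equation}\label{eq:witstrategy}
u_1=-\frac{P}{\rho_1}\check x-\kappa(\Sigma)(x-\check x),\qquad u_2=-\frac{P}{\rho_2}\check x,
\end{equation}
where $\check x_0=0$ and $\dd\check x=(a-P/\rho_1-P/\rho_2)\check x\,\dd t+c\Sigma(\dd y-c\check x\,\dd t)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:wit}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:wit} makes no claim for vector plants or for an Agent~1 with lookahead. It differs from the setting of \cite{ParkSahai} in that time is continuous and Agent~1 sees $y$.
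\end{remark}

\section{Proof of Theorem~\ref{thm:general}}\label{sec:proof1}

We first state the information constraint and separate the agents. The converse and the direct part follow. At time $t$ we write $\hat v\eqdef\E[v\mid\cF_t]$ and $\tilde v\eqdef v-\hat v$ for any integrable $v$.

\subsection{The information constraint}\label{sec:constraint}

This subsection uses a general setting that covers all three theorems. Let $(w,z)$ be a standard Brownian motion for a filtration $(\cG_t)$, and let
\begin{equation}\label{eq:abstract}
\dd\theta_t=(F\theta_t+Gb_t+p_t)\,\dd t+G\,\dd w_t,\qquad \dd y_t=s_t\,\dd t+\dd z_t,\qquad t\leq T.
\end{equation}
The observer's filtration is $\cF_t=\cF_0\vee\sigma(y_\tau,\tau\leq t)$, where $\cF_0\subseteq\cG_0$ and $y_0=0$. The vector $\theta_0\sim\cN(0,\Sigma_0)$ is $\cG_0$-measurable and independent of $\cF_0$, and $\Sigma_0\succ0$. The processes $b,s,p$ are square integrable. The first two are adapted to $(\cG_t)$, and $p$ is adapted to $(\cF_t)$.

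By the nonlinear filtering theorem \cite{FKK}, \cite[Ch.~8]{LS}, the innovation $\nu_t\eqdef y_t-\int_0^t\hat s_\tau\dd\tau$ is an $(\cF_t)$-Brownian motion, and
\begin{equation}\label{eq:filter}
\dd\hat\theta_t=(F\hat\theta_t+G\hat b_t+p_t)\,\dd t+L_t\,\dd\nu_t,\qquad L_t=\E[\tilde\theta_t\tilde s_t'\mid\cF_t],
\end{equation}
with $L$ square integrable. Put $\Sigma_t\eqdef\E[\tilde\theta_t\tilde\theta_t']$ and $\Gamma_t\eqdef\E[L_tL_t']$. It\^o's formula for $\theta\theta'$ and $\hat\theta\hat\theta'$ gives
\begin{equation}\label{eq:cov}
\dot\Sigma=F\Sigma+\Sigma F'+G\,\E[\tilde b\tilde\theta']+\E[\tilde\theta\tilde b']\,G'+GG'-\Gamma .
\end{equation}

\begin{lemma}\label{lem:info}
We have $\Sigma_t\succ0$ for all $t$. For every deterministic square-integrable matrix function $\Upsilon$,
\begin{equation}\label{eq:info}
\int_0^T\tr(\Sigma_t^{-1}\Gamma_t)\,\dd t\leq\int_0^T\Big(\E|\tilde s_t|^2+\E|\tilde b_t-\Upsilon_t\tilde\theta_t|^2\Big)\dd t .
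\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:info}.
\end{proof}

For a constant $\theta$, the lemma combines the information formula of \cite{KZZ} with the maximum-entropy property of the Gaussian law. For linear filters, it is related to the entropy balance of \cite{MitterNewton}. The last term in \eqref{eq:info} bounds what can be gained by shaping the state nonlinearly, in the spirit of \cite{GroverSahai}.

\subsection{Separating the agents}

We return to the model of Section~\ref{sec:main} and write $s_k\eqdef d_k+D_ku_k$.

\begin{lemma}\label{lem:indep}
For every strategy profile and every $t$:
\begin{enumerate}
\item the spaces $\cH_1,\dots,\cH_K$ are conditionally independent given $\cF_t$;
\item the orthogonal complement of $\cH_{k,t}$ in $\cH_k$ is independent of $\cG_t^k\eqdef\cF_t\vee\sigma(\cH_{k,t})\vee\sigma(\cH_j,\,j\neq k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
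Given all private variables, the drift of $y$ is a causal function of $y$ and has finite energy almost surely. By \cite[Sec.~7.2]{LS}, the conditional law of $y$ on $[0,t]$ has the density
\[
\prod_{k=1}^K\exp\Big(\int_0^ts_k'\,\dd y_k-\frac12\int_0^t|s_k|^2\dd\tau\Big)
\]
with respect to Wiener measure, where a factor is zero if its energy is infinite. The $k$-th factor depends only on $y$ and $\cH_{k,t}$. Both claims follow from Bayes' rule, since the spaces $\cH_{k,t}$ and their complements are independent a priori.
\end{proof}

Let $\xi\eqdef\sum_k\xi_k$. Apply It\^o's formula to $x'Px+2\xi'x$, in the filtration that contains all private variables at time $0$. By \eqref{eq:riccati} and \eqref{eq:xi}, $J_T$ equals $\E\int_0^T\|u+R^{-1}B'(Px+\xi)\|_R^2\,\dd t$ plus a constant that does not depend on the strategies. By part~2 of Lemma~\ref{lem:indep}, replacing each $\xi_{k,t}$ by $\E[\xi_{k,t}\mid\cH_{k,t}]$ changes only the constant. The same computation holds with pooled knowledge, so
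\begin{equation}\label{eq:squares}
J_T=J_T^{\mathrm c}+\E\int_0^T\|u_t-u_t^\star\|_R^2\,\dd t .
\end{equation}

Subtracting from $u_t-u_t^\star$ its conditional mean given $\cF_t$ leaves $\sum_{k\leq K}(S_k\tilde u_{k,t}+\tilde\Phi_{k,t})$. By part~1 of Lemma~\ref{lem:indep}, these $K$ terms are conditionally independent. They are also conditionally centered. Therefore
\begin{equation}\label{eq:split}
\E\|u_t-u_t^\star\|_R^2\geq\sum_{k=1}^K\E\|S_k\tilde u_{k,t}+\tilde\Phi_{k,t}\|_R^2 .
\end{equation}
Decompositions of this kind are familiar from the common-information approach; see \cite{Mahajan,AfshariMahajan}.

Part~1 also shows that the estimates of Agent~$k$'s variables and actions do not change if the spaces $\cH_j$, $j\neq k$, are added to $\cF_0$. We do so whenever we treat Agent~$k$. Then $\tilde s_j=0$ for $j\neq k$, and only $\tilde s_k$ appears in \eqref{eq:filter} and \eqref{eq:info}.

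\subsection{Converse}

Fix a strategy profile and an agent, and drop the index $k$. We construct a plan whose value in \eqref{eq:Vk} is at most $\int_0^T\E\|S\tilde u_t+\tilde\Phi_t\|_R^2\,\dd t$.

Define the operator $\Sigma_t$ on $\cH$ by $\langle g,\Sigma_th\rangle=\E[\tilde g\tilde h]$. Put $L_t(h)\eqdef\E[h\tilde s_t'\mid\cF_t]$ and $\mathcal E\eqdef\int_0^T\E|\tilde s_t|^2\dd t$. Apply Lemma~\ref{lem:info} to the constant vector formed by the first $n$ elements of an orthonormal basis of $\cH$, with $F,G,b,p,\Upsilon$ equal to zero. By \eqref{eq:cov}, the corresponding $n\times n$ block of $\Sigma_T$ satisfies
\[
\tr\big(I-\Sigma_T^{(n)}\big)\leq-\log\det\Sigma_T^{(n)}\leq\mathcal E .
\]
Let $n\to\infty$. Then $I-\Sigma_T$ has finite trace. Consequently $\langle g,\Gamma_th\rangle\eqdef\E[L_t(g)L_t(h)']$ defines, for almost every $t$, an operator with integrable trace, and $\Sigma_t=I-\int_0^t\Gamma_\tau\dd\tau$. The Fredholm determinant of $\Sigma_T$ is at least $e^{-\mathcal E}$, so $e^{-\mathcal E}I\preceq\Sigma_t\preceq I$. Moreover,
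\begin{equation}\label{eq:infoH}
\int_0^T\tr(\Sigma_t^{-1}\Gamma_t)\,\dd t=-\log\det\Sigma_T\leq\mathcal E .
\end{equation}

Since $\Sigma_t$ is invertible, the space $\{\tilde h:h\in\cH\}$ is closed. Project the action onto it:
\[
\tilde u_t=\tilde U_t+u_t^\perp,
\]
where $U_t$ has entries in $\cH$ and $u_t^\perp$ is orthogonal to every $\tilde h$. With $H_t=d_t+DU_t$, we have $\tilde s_t=\tilde H_t+Du_t^\perp$. Hence
\begin{equation}\label{eq:energy}
\E|\tilde s_t|^2=\tr\big(\Sigma_t(H_t\otimes H_t)\big)+\E|Du_t^\perp|^2 .
\end{equation}
The entries of $\E[L_t(h)]$ are $\langle h,\Sigma_tH_t^i\rangle$. Jensen's inequality thus gives $\Gamma_t\succeq\Sigma_t(H_t\otimes H_t)\Sigma_t$, that is,
\[
Z_t\eqdef\Sigma_t^{-1}\Gamma_t\Sigma_t^{-1}-H_t\otimes H_t\succeq0 .
\]
The derivative of $\Sigma_t^{-1}$ is $H_t\otimes H_t+Z_t$, as required by \eqref{eq:plan}.

We check causality. If $h$ is orthogonal to $\cH_t$, part~2 of Lemma~\ref{lem:indep} gives $\hat h=0$, $L_t(h)=0$, and $\E[h\tilde u_t]=0$. It follows that $\Sigma_th=h$, $\langle U_t^i,h\rangle=0$, and $Z_th=0$. The integrability conditions follow from $\Sigma_t\succeq e^{-\mathcal E}I$. So $(U,Z)$ is a plan.

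Combining \eqref{eq:infoH} and \eqref{eq:energy} yields
\begin{equation}\label{eq:pay}
\int_0^T\tr(\Sigma_tZ_t)\,\dd t\leq\int_0^T\E|Du_t^\perp|^2\dd t .
\end{equation}
Finally,
\begin{align*}
\int_0^T\E\|S\tilde u_t+\tilde\Phi_t\|_R^2\,\dd t
&\stackrel{(a)}{=}\int_0^T\Big(\|SU_t+\Phi_t\|_{R,\Sigma_t}^2+\E\|Su_t^\perp\|_R^2\Big)\dd t\\
&\stackrel{(b)}{\geq}\int_0^T\Big(\|SU_t+\Phi_t\|_{R,\Sigma_t}^2+\lambda\,\E|Du_t^\perp|^2\Big)\dd t
\ \stackrel{(c)}{\geq}\ V_k,
\end{align*}
where $(a)$ holds by orthogonality, $(b)$ by \eqref{eq:price}, and $(c)$ by \eqref{eq:pay}. Together with \eqref{eq:squares} and \eqref{eq:split}, this proves the converse.

\subsection{Achievability}

Fix a plan for each agent. We again drop $k$ where possible.

\textit{Simplifying the plan.} Divide $[0,T]$ into equal short intervals. On each of them, replace $Z$ by its average over the preceding interval, or by zero on the first one, and keep only finitely many eigenvalues. The result is a plan, and it can be made arbitrarily close to $Z$ in integrated trace norm. The operators $\Sigma_t$ are then uniformly close, and so the integral in \eqref{eq:Vk} changes arbitrarily little. We may thus assume that $Z_t=\sum_{i=1}^ne_i\otimes e_i$ on each interval, where the agent knows the $e_i$ from the start of that interval.

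\textit{Carriers.} For a frequency $\omega$, put on each interval
\begin{equation}\label{eq:carrier}
\zeta_t\eqdef\sqrt2\sum_{i=1}^ne_i\cos(i\omega t),\qquad U_t^\omega\eqdef U_t+\eta\zeta_t,\qquad H_t^\omega\eqdef H_t+D\eta\,\zeta_t .
\end{equation}
Recall that $|D\eta|=1$. By the Riemann--Lebesgue lemma,
\begin{equation}\label{eq:limit}
\Sigma_t^\omega\eqdef\Big(I+\int_0^tH_\tau^\omega\otimes H_\tau^\omega\,\dd\tau\Big)^{-1}\longrightarrow\Sigma_t\qquad(\omega\to\infty)
\end{equation}
in operator norm, uniformly in $t$.

\textit{Strategies.} Define auxiliary outputs by $\dd y_k^\circ=H_k^\omega\,\dd t+\dd z_k$, and let hats and tildes refer for now to the past of $y^\circ$. These are linear Gaussian observations, independent across agents, and the error covariance on $\cH_k$ is $\Sigma_{k,t}^\omega$. Let $\nu$ be their innovation. Set
\begin{equation}\label{eq:strategy}
u_t=v_t+\sum_{k=1}^KS_k\tilde U_{k,t}^\omega,\qquad v_t\eqdef-R^{-1}B'P_tx_t-\sum_{k=1}^K\hat\Phi_{k,t}.
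\end{equation}
Then $\dd y_k=\dd\nu_k+(\hat d_k+D_kv_k)\,\dd t$.

We must check that the agents can compute \eqref{eq:strategy} from $y$. The Gaussian process $y^\circ$ is equivalent to Brownian motion, so $y^\circ$ and $\nu$ are causal linear functions of each other \cite{Hitsuda}. By \eqref{eq:plant}, $x$ and $v$ are then causal linear functions of $\nu$. Hence
\[
y_t=\nu_t+\int_0^t\!\int_0^\tau\gamma(\tau,\tau')\,\dd\nu_{\tau'}\,\dd\tau
\]
for a square-integrable Volterra kernel $\gamma$. Its resolvent kernel recovers $\nu$ causally and linearly from $y$. So $y$ and $y^\circ$ generate the same filtration, and \eqref{eq:strategy} is a linear strategy profile.

\textit{Cost.} We have $u_t-u_t^\star=\sum_k(S_k\tilde U_{k,t}^\omega+\tilde\Phi_{k,t})$, a sum of independent centered terms. By \eqref{eq:squares},
\[
J_T=J_T^{\mathrm c}+\sum_{k=1}^K\int_0^T\|S_kU_{k,t}+\Phi_{k,t}+S_k\eta_k\zeta_{k,t}\|_{R,\Sigma_{k,t}^\omega}^2\,\dd t .
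\]
Let $\omega\to\infty$ and use \eqref{eq:limit}. The terms linear in $\zeta_k$ vanish. The quadratic term tends to $\lambda_k\int_0^T\tr(\Sigma_{k,t}Z_{k,t})\,\dd t$, because $\|S_k\eta_k\|_R^2=\lambda_k$. This gives the integrals in \eqref{eq:Vk} and concludes the proof.

\section{Proof of Theorem~\ref{thm:markov}}\label{sec:proof2}

We prove the lower bound in a form that also covers a controlled hidden state. In the setting of Section~\ref{sec:constraint}, let $u$ be a square-integrable $(\cG_t)$-adapted action. Assume that $b=\Lambda u$ for a constant matrix $\Lambda$, and that $\tilde s=C\tilde\theta+D\tilde u$, apart from components that are zero. Assume also that $(F,G)$ is controllable and that $\lambda>0$ satisfies
\begin{equation}\label{eq:R0}
R^\circ\eqdef S'RS-\lambda(D'D+\Lambda'\Lambda)\succeq0 .
\end{equation}
Add the term $G\Lambda M+M'\Lambda'G'$ to $\Delta(\Sigma,M)$ in \eqref{eq:Delta}. Define $f$ by \eqref{eq:f} with this $\Delta$, and let $\bar V$ be the infimum of $f$ subject to $\Sigma\succ0$ and $\Delta\succeq0$. Theorem~\ref{thm:markov} concerns the case $\Lambda=0$, in which \eqref{eq:R0} holds by \eqref{eq:price}.

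Expanding \eqref{eq:f} gives
\begin{equation}\label{eq:convex}
f(\Sigma,M)=\tr(R^\circ M\Sigma^{-1}M')+\lambda\tr\big((\Lambda M+G')\Sigma^{-1}(\Lambda M+G')'\big)+\text{an affine function of }(\Sigma,M).
\end{equation}
Thus $f$ is convex, while $\Delta$ is concave in the semidefinite order. Schur complements turn the constraint and the epigraphs of the two traces into linear matrix inequalities. This proves the last sentence of the theorem.

\begin{lemma}\label{lem:stationary}
Under these assumptions, for large $T$,
\[
\frac1T\int_0^T\E\|S\tilde u_t+\bar\Phi\tilde\theta_t\|_R^2\,\dd t\geq\bar V-\frac{\lambda}{T}\log\det\Sigma_T-O(1/T),
\]
where the last term does not depend on $u$.
\end{lemma}
\begin{proof}
Put $M_t\eqdef\E[\tilde u_t\tilde\theta_t']$ and $u_t^\perp\eqdef\tilde u_t-M_t\Sigma_t^{-1}\tilde\theta_t$. The mean filter gain is $\bar L_t=(C\Sigma_t+DM_t)'$. By \eqref{eq:cov} and Jensen's inequality,
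\begin{equation}\label{eq:slack}
\Delta(\Sigma_t,M_t)-\dot\Sigma_t=\Gamma_t-\bar L_t\bar L_t'\succeq0 .
\end{equation}
Also $\E|\tilde s_t|^2=\tr(\Sigma_t^{-1}\bar L_t\bar L_t')+\E|Du_t^\perp|^2$. The function $\Upsilon_t=\Lambda M_t\Sigma_t^{-1}$ is square integrable, since $\Sigma_t$ is continuous and positive definite. Lemma~\ref{lem:info} and \eqref{eq:slack} therefore give
\[
\int_0^T\E\big(|Du_t^\perp|^2+|\Lambda u_t^\perp|^2\big)\dd t\geq\int_0^T\tr\big(\Sigma_t^{-1}\Delta(\Sigma_t,M_t)\big)\dd t-\log\frac{\det\Sigma_T}{\det\Sigma_0}.
\]
Let $(\bar\Sigma,\bar M)$ be the time average of $(\Sigma_t,M_t)$. We use the orthogonality of $u^\perp$ and $\tilde\theta$, then \eqref{eq:R0} and the last display, and then the convexity of $f$. This yields
\begin{equation}\label{eq:avg}
\frac1T\int_0^T\E\|S\tilde u_t+\bar\Phi\tilde\theta_t\|_R^2\,\dd t\geq f(\bar\Sigma,\bar M)-\frac\lambda T\log\frac{\det\Sigma_T}{\det\Sigma_0}.
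\end{equation}
By concavity and \eqref{eq:slack}, $\Delta(\bar\Sigma,\bar M)\succeq-\Sigma_0/T$.

It remains to correct this small violation of the constraint. Since $(-F,G)$ is stabilizable, some $X\succ0$ satisfies $FX+XF'+GG'\succ0$. Then $\Delta(\epsilon X,0)\succ0$ for a small fixed $\epsilon>0$. Mixing $(\bar\Sigma,\bar M)$ with $(\epsilon X,0)$, with a weight of order $1/T$ on the latter, gives a feasible point. By convexity, $f(\bar\Sigma,\bar M)\geq\bar V-O(1/T)$.
\end{proof}

\textit{Converse.} Suppose that $\bar J<\infty$, and let $X_t\eqdef(x_t,\theta_{1,t},\dots,\theta_{K,t})$. Let $\Pi$ be the stabilizing solution of the algebraic Riccati equation for pooled knowledge. It\^o's formula gives
\begin{equation}\label{eq:squares2}
J_T=T\bar J^{\mathrm c}+\E\int_0^T\|u_t-u_t^\star\|_R^2\,\dd t+\E\|X_0\|_\Pi^2-\E\|X_T\|_\Pi^2 .
\end{equation}
Since $Q\succ0$, the time averages of $\E|X_t|^2$ are bounded. So there are times $T_n\to\infty$ at which $\E|X_{T_n}|^2$ is bounded.

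Inequality \eqref{eq:split} holds with $\Phi_{k,t}=\bar\Phi_k\theta_{k,t}$. By part~2 of Lemma~\ref{lem:indep} and L\'evy's characterization, $(w_k,z)$ is a Brownian motion for $(\cG_t^k)$. Hence Lemma~\ref{lem:stationary} applies to each agent, with $\Lambda=0$ and $p=0$. The error covariances $\Sigma_{T_n}$ are bounded above. Dividing \eqref{eq:squares2} by $T=T_n$ and letting $n\to\infty$ gives $\bar J\geq\bar J^{\mathrm c}+\sum_k\bar V_k$.

\textit{Achievability.} For each agent, fix a feasible $(\Sigma,M)$ and put
\[
U\eqdef M\Sigma^{-1},\qquad H\eqdef C+DU,\qquad Z\eqdef\Sigma^{-1}\Delta(\Sigma,M)\Sigma^{-1}=\sum_ie_ie_i' .
\]
Define $\zeta_t$ as in \eqref{eq:carrier}, and let $U_t^\omega\eqdef U+\eta\zeta_t'$ and $H_t^\omega\eqdef C+DU_t^\omega$. Let $\Sigma_t^\omega$ start from the covariance of $\theta_0$ and solve
\begin{equation}\label{eq:periodic}
\dot\Sigma^\omega=F\Sigma^\omega+\Sigma^\omega F'+GG'-\Sigma^\omega(H^\omega)'H^\omega\Sigma^\omega .
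\end{equation}
All agents run the Kalman--Bucy filters
\[
\dd\hat\theta_k=F_k\hat\theta_k\,\dd t+\Sigma_k^\omega(H_k^\omega)'\big(\dd y_k-(C_k\hat\theta_k+D_kv_k)\,\dd t\big),\qquad\hat\theta_{k,0}=0,
\]
where $v\eqdef-\bar\Phi_0x-\sum_k\bar\Phi_k\hat\theta_k$. They play $u=v+\sum_kS_kU_k^\omega(\theta_k-\hat\theta_k)$. The errors $\theta_k-\hat\theta_k$ are independent and centered, with covariances $\Sigma_{k,t}^\omega$. Moreover,
\[
u-u^\star=\sum_k(S_kU_k^\omega+\bar\Phi_k)(\theta_k-\hat\theta_k).
\]

Over one period, $(H^\omega)'H^\omega$ has mean $H'H+Z$. By \eqref{eq:Delta}, $\Sigma$ is an equilibrium of the Riccati equation obtained by inserting this mean in \eqref{eq:periodic}. Since $F$ is Hurwitz, this equilibrium is exponentially stable and attracts all positive semidefinite initial values. For a trajectory attracted to such an equilibrium, periodic averaging is valid uniformly on $[0,\infty)$ \cite[Ch.~5]{SVM}. Hence $\limsup_{t\to\infty}\|\Sigma_t^\omega-\Sigma\|\to0$ as $\omega\to\infty$.

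The long-run average of $\E\|u-u^\star\|_R^2$ therefore tends to the sum, over the agents, of
\[
\tr\big(R(SU+\bar\Phi)\Sigma(SU+\bar\Phi)'\big)+\lambda\tr(\Sigma Z)=f(\Sigma,M).
\]
The action $u^\star$ is stabilizing and $u-u^\star$ has bounded second moments, so $\E|X_T|^2$ is bounded. The claim follows from \eqref{eq:squares2}.

\appendices

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}

Let $\KL$ denote relative entropy and $\mathbb W$ Wiener measure. We use the following consequence of Girsanov's theorem \cite{Follmer}, \cite[Ch.~7]{LS}. Let $Y$ be a Brownian motion plus the integral of an adapted square-integrable drift $\beta$, and let $\mathcal A$ be contained in the initial $\sigma$-field. Then
\begin{equation}\label{eq:girsanov}
\E\,\KL\big(\law(Y\mid\mathcal A)\,\big\|\,\mathbb W\big)\leq\frac12\,\E\int|\beta|^2\dd\tau ,
\end{equation}
with equality if $\beta$ is adapted to the filtration generated by $\mathcal A$ and $Y$.

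Whenever $\Sigma_t\succ0$, define the distance of the posterior from a Gaussian law:
\[
\delta_t\eqdef\E\,\KL\big(\law(\tilde\theta_t\mid\cF_t)\,\big\|\,\cN(0,\Sigma_t)\big)\geq0 .
\]
Note that $\delta_0=0$. Fix $t<t'$ with $\Sigma_t\succ0$ and $\delta_t<\infty$. On $[t,t']$, let $Y$ be the increment of $y$, and let
\[
\bar w_\tau\eqdef w_\tau-w_t+\int_t^\tau(\tilde b-\Upsilon\tilde\theta)\,\dd\tau' .
\]

We expand in two ways the expected relative entropy of $\law(\tilde\theta_t,\bar w,Y\mid\cF_t)$ with respect to $\cN(0,\Sigma_t)\times\mathbb W\times\mathbb W$. If we take $\tilde\theta_t$ first in the chain rule, \eqref{eq:girsanov} bounds it by
\[
\delta_t+\frac12\int_t^{t'}\E\big(|\tilde b-\Upsilon\tilde\theta|^2+|s|^2\big)\dd\tau .
\]
If we take $Y$ first, its contribution is exactly $\frac12\int_t^{t'}\E|\hat s|^2\dd\tau$, by the equality case of \eqref{eq:girsanov} applied to $\dd y=\hat s\,\dd\tau+\dd\nu$. Since $\E|s|^2-\E|\hat s|^2=\E|\tilde s|^2$, we obtain
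\begin{equation}\label{eq:step}
\E\,\KL\big(\law(\tilde\theta_t,\bar w\mid\cF_{t'})\,\big\|\,\cN(0,\Sigma_t)\times\mathbb W\big)
\leq\delta_t+\frac12\int_t^{t'}\E\big(|\tilde s|^2+|\tilde b-\Upsilon\tilde\theta|^2\big)\dd\tau .
\end{equation}

By \eqref{eq:abstract} and \eqref{eq:filter}, $\dd\tilde\theta=(F+G\Upsilon)\tilde\theta\,\dd\tau+G\,\dd\bar w-L\,\dd\nu$. Let $\Psi_\tau$ be the transition matrix of $F+G\Upsilon$ from time $\tau$ to time $t'$. Then
\[
\tilde\theta_{t'}=\Psi_t\tilde\theta_t+\int_t^{t'}\Psi_\tau G\,\dd\bar w_\tau-\mu,\qquad
\mu\eqdef\int_t^{t'}\Psi_\tau L_\tau\,\dd\nu_\tau .
\]
The first integral is defined pathwise by integration by parts, and $\mu$ is $\cF_{t'}$-measurable. Given $\cF_{t'}$, the vector $\tilde\theta_{t'}$ is thus a fixed affine function of $(\tilde\theta_t,\bar w)$. This function maps $\cN(0,\Sigma_t)\times\mathbb W$ to $\cN(-\mu,\Sigma^+)$, where
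\[
\Sigma^+\eqdef\Psi_t\Sigma_t\Psi_t'+\int_t^{t'}\Psi_\tau GG'\Psi_\tau'\,\dd\tau\succ0 .
\]
By data processing, the left side of \eqref{eq:step} is at least $\E\,\KL\big(\law(\tilde\theta_{t'}\mid\cF_{t'})\,\|\,\cN(-\mu,\Sigma^+)\big)$. This quantity is therefore finite, so the posterior has a density and $\Sigma_{t'}\succ0$. Taking $t=0$ proves the first claim of the lemma.

Because $\E[\tilde\theta_{t'}\mu']=0$, the same quantity equals
\[
\delta_{t'}+\KL\big(\cN(0,\Sigma_{t'})\,\|\,\cN(0,\Sigma^+)\big)+\tfrac12\,\E\big[\mu'(\Sigma^+)^{-1}\mu\big].
\]
We drop the middle term and use It\^o's isometry to get
\[
2(\delta_{t'}-\delta_t)+\int_t^{t'}\tr\big(\Psi_\tau'(\Sigma^+)^{-1}\Psi_\tau\Gamma_\tau\big)\dd\tau
\leq\int_t^{t'}\E\big(|\tilde s|^2+|\tilde b-\Upsilon\tilde\theta|^2\big)\dd\tau .
\]
Sum over a partition of $[0,T]$. The first terms add up to $2\delta_T\geq0$. The function $\Sigma$ is continuous and positive definite on $[0,T]$, and $\Upsilon$ is integrable. Hence $\Psi_\tau'(\Sigma^+)^{-1}\Psi_\tau\to\Sigma_\tau^{-1}$ uniformly as the mesh tends to zero. Since $\Gamma$ is integrable, \eqref{eq:info}.

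\section{Proof of Theorem~\ref{thm:wit}}\label{app:wit}

Let $R=\mathrm{diag}(\rho_1,\rho_2)$, $S=(1,0)'$, and $\bar\Phi=(P/\rho_1,P/\rho_2)'$. It\^o's formula for $Px^2$ gives
\begin{equation}\label{eq:squares3}
J_T=T\sigma^2P+\E\int_0^T\|u_t+\bar\Phi x_t\|_R^2\,\dd t+P\,\E[x_0^2-x_T^2].
\end{equation}

\subsection{Converse}

Suppose that the average cost is finite. Since $q>0$, there are times $T_n\to\infty$ at which $\E[x_{T_n}^2]$ is bounded. Agent~2's action is adapted to $y$, so
\[
\E\|u_t+\bar\Phi x_t\|_R^2\geq\E\|S\tilde u_{1,t}+\bar\Phi\tilde x_t\|_R^2 .
\]
Apply Lemma~\ref{lem:stationary} with $\theta=x$, action $u_1$, and
\[
F=a,\quad G=\sigma,\quad\Lambda=1/\sigma,\quad p=u_2,\quad C=c,\quad D=0,\quad\lambda=\rho_1\sigma^2 .
\]
Condition \eqref{eq:R0} holds with equality. By \eqref{eq:squares3} at the times $T_n$, the average cost is at least $\sigma^2P+\bar V$. Here $\bar V$ is the infimum of
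\[
f=\frac{\rho_1}{\Sigma}\Big(M+\frac{P\Sigma}{\rho_1}\Big)^2+\frac{P^2\Sigma}{\rho_2}+\frac{\rho_1\sigma^2\Delta}{\Sigma}
\quad\text{subject to}\quad
\Delta=2a\Sigma+2M+\sigma^2-c^2\Sigma^2\geq0,\quad\Sigma>0 .
\]

We show that the points with $\Delta=0$ suffice. In terms of $m\eqdef M+\sigma^2$,
\begin{align*}
f&=\frac{\rho_1m^2}{\Sigma}+2Pm+\Big(\frac{P^2}{\rho_1}+\frac{P^2}{\rho_2}-\rho_1\sigma^2c^2\Big)\Sigma+2\sigma^2(a\rho_1-P),\\
\Delta&=2a\Sigma+2m-\sigma^2-c^2\Sigma^2 .
\end{align*}
Take a feasible $(\Sigma,m)$ and consider the ray $(\tau\Sigma,\tau m)$, $\tau>0$. Along it, $f$ is affine in $\tau$. The function $\Delta$ is a strictly concave quadratic in $\tau$ that is negative at $\tau=0$. The feasible values of $\tau$ thus form a compact interval in $(0,\infty)$, and $f$ is minimized at one of its endpoints, where $\Delta=0$.

The equation $\Delta=0$ means $M=-\kappa(\Sigma)\Sigma$. Then $f$ is the function minimized in \eqref{eq:witvalue}. This function is continuous and tends to infinity as $\Sigma\to0$ or $\Sigma\to\infty$, so its minimum exists.

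\subsection{Achievability}

Under \eqref{eq:witstrategy}, the error $e\eqdef x-\check x$ satisfies
\[
\dd e=-\frac{\sigma^2+c^2\Sigma^2}{2\Sigma}\,e\,\dd t+\sigma\,\dd w-c\Sigma\,\dd z ,
\]
so $\E[e_t^2]\to\Sigma$. The equation for $P$ gives $a-P/\rho_1-P/\rho_2<0$. Hence $\check x$ and $x$ have bounded second moments. Finally,
\[
u+\bar\Phi x=\big(P/\rho_1-\kappa(\Sigma),\ P/\rho_2\big)'\,e .
\]
By \eqref{eq:squares3}, the average cost equals \eqref{eq:witvalue}.

\end{document}
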